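# Mixing without Truncation for Nonlinear Filters: Sharp Thresholds in the Hilbert Metric for Pseudo-Mixing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the optimal filter of a pseudo-mixing signal on $\mathbb R^m$ is already mixing, in the sense that a product of finitely many of its kernels has finite diameter in the Hilbert metric. When it is, the filter forgets exponentially fast, uniformly over all initial conditions and in relative error over all events. For $X_{n+1}=aX_n+W_n$ and $Y_n=X_n+V_n$, with $a>0$ and Laplace noises of scales $\sigma$ and $s$, this happens if and only if $\sigma/s>|a-1|$, and we find the exact number of observations needed. We extend the sufficient condition to nonlinear signals in any dimension. For partially observed linear signals, we characterize the property by a constrained controllability condition. As an application, a particle filter is shown to converge in the Hilbert metric at rate $1/\sqrt N$, uniformly in time.

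**Key-words:** nonlinear filter, Hilbert metric, projective diameter, pseudo-mixing, duality, particle filter.

## 1 Introduction

The Hilbert projective metric entered filtering theory with Da Prato, Fuhrman and Malliavin [10] and Atar and Zeitouni [1]. It gives a very strong form of stability, but it needs mixing kernels, and has therefore been tied to compactness. On a noncompact space, Budhiraja and Ocone [3] recover compactness by assuming bounded observation noise. Le Gland and Oudjane [18] introduce *pseudo-mixing* signals, whose kernel is mixing on each compact set with a constant that depends only on the diameter. They truncate the likelihood to obtain a mixing "robust" filter, and deduce that the optimal filter is stable in total variation when the observations are accurate enough. Truncation is developed further in [20, 7, 15, 8].

Later work left the Hilbert metric aside and removed the accuracy requirement: see Kleptsyna and Veretennikov [17], van Handel [21], Douc, Gassiat, Landelle and Moulines [13], and Gerber and Whiteley [14]. These results concern total variation or weighted norms, and their bounds depend on the two initial conditions. Obstacles to a finite projective diameter are noted by Carli and Sepulchre [4] in their study of the Kalman filter.

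Pseudo-mixing, however, implies that any two rows of the transition kernel are at finite Hilbert distance. One can therefore ask whether truncation is needed at all: *do the observations make the optimal filter itself mixing after finitely many steps?* We have not found this question in the filtering literature. The answer depends on the tails of the signal noise.

- With tails lighter than exponential, a surjective drift and a positive likelihood, the answer is no, however accurate the observations are (Proposition 4.2).
- With polynomial tails, a bi-Lipschitz drift and direct observations, the answer is yes as soon as the observation noise has a moment of some positive order (Theorem 5.1, Example 5.2).
- With exponential tails there is a phase transition. In the scalar model of the abstract, $n$ observations suffice if and only if
$$\frac\sigma s>\frac{1+a^n}{1+a+\cdots+a^{n-1}} .$$
If $\sigma/s\le a-1$, the Hilbert distance between filters started from two points stays exactly constant (Theorem 5.4). For linear signals in any dimension, possibly partially observed, Theorem 6.1 gives a necessary and sufficient condition.

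We also show that the assumptions of [18] already imply exponential stability in the Hilbert metric (Theorem 4.1), and we obtain time-uniform relative error bounds for a particle filter (Theorem 7.2).

The closest earlier work lies outside filtering. For a time-homogeneous Feynman–Kac semigroup, finite diameter is a form of the intrinsic ultracontractivity of Davies and Simon [11], studied for jump processes in [16]. Cygan, Kaleta, Schilling and Śliwiński [9, Theorem 4.5] characterize it for uniformly lazy long-range chains on a countable space with a fixed confining potential, and show that it typically fails for nearest-neighbour walks. Their criterion is the counterpart of the case $a=1$ above, and their negative result is the counterpart of Proposition 4.2. Laziness excludes the expanding and contracting drifts which create the threshold $|a-1|$, and confinement excludes partial observations.

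Sections 2 and 3 give the model and the definition of a mixing filter. Section 4 treats general pseudo-mixing signals, Section 5 nonlinear signals with additive noise, and Section 6 linear signals. Section 7 is devoted to particle approximation.

## 2 Signal and observation model

Let $E=\mathbb R^m$ and $F=\mathbb R^d$.

- The signal $\{X_n,\ n\ge0\}$ is a Markov chain on $E$ with initial distribution $\mu_0$ and kernel $Q$. Except in Theorem 4.1, it has the form
$$X_{n+1}=f(X_n)+W_n ,$$
where the $W_n$ are i.i.d., independent of $X_0$, with a bounded positive density $q$.
- The observations are $Y_n=h(X_n)+V_n$ for $n\ge1$, where the $V_n$ are i.i.d., independent of the signal, with a bounded positive density $g$ on $F$. The likelihood is $\Psi_n(x)=g(Y_n-h(x))$.

For a kernel $K$, we write $K\mu=\int\mu(dx)K(x,\cdot)$. Let $R_n(x,dx')=Q(x,dx')\Psi_n(x')$, and let $\bar R_{n:k}(\mu)$ be the normalization of $R_n\cdots R_k\,\mu$. The optimal filter is $\mu_n=\bar R_{n:1}(\mu_0)$, and $\mu'_n=\bar R_{n:1}(\mu_0')$ is the filter started from another distribution.

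With $x_0=x$ and $x_{n+1}=z$, set
$$K_n(x,z)=\int_{E^n}\prod_{k=0}^n q(x_{k+1}-f(x_k))\prod_{k=1}^n\Psi_k(x_k)\,dx_1\cdots dx_n .$$
The kernel $R_{n+1}\cdots R_1$ has density $K_n(x,z)\Psi_{n+1}(z)$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants. The constants $c,C>0$ may change from line to line.

## 3 Hilbert metric and mixing filters

For nonzero finite measures, the Hilbert metric is
$$d_H(\mu,\mu')=\inf\{\log(u/l):\ 0<l\le u,\ \ l\mu\le\mu'\le u\mu\}\in[0,\infty].$$
It is unchanged when both measures are multiplied by the same positive function. For probability distributions, it bounds $|\log(\mu(B)/\mu'(B))|$ for every event $B$ of positive probability, however small.

Let $\operatorname{diam}K=\sup_{\mu,\mu'}d_H(K\mu,K\mu')$ and $\tau(K)=\tanh(\frac14\operatorname{diam}K)\in[0,1]$. We use Birkhoff's theorem [2] in the following form, see [6, Theorems 2.4 and 2.6]. For nonnegative kernels that map nonzero finite measures to nonzero finite measures,
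$$d_H(K\mu,K\mu')\le\tau(K)\,d_H(\mu,\mu'),\qquad \tau(KK')\le\tau(K)\,\tau(K').\tag{1}$$

Two facts follow from the definition. First, multiplying the density of $K$ by a function with values in $[1,L]$ changes its diameter by at most $2\log L$. In particular,
$$u(x)v(z)\le K(x,z)\le L\,u(x)v(z)\quad\Longrightarrow\quad\operatorname{diam}K\le2\log L .\tag{2}$$
Second, if $K(x,z)$ is positive and continuous in $z$, then for all $x,z$
$$\operatorname{diam}K\ge\Big|\log\frac{K(x,z)\,K(0,0)}{K(x,0)\,K(0,z)}\Big| .\tag{3}$$

Our object is the nonincreasing sequence
$$D_n=\operatorname{diam}K_n=\sup_{\mu,\mu'}d_H\big(\bar R_{n+1:1}(\mu),\bar R_{n+1:1}(\mu')\big).$$
It is finite exactly when the kernel $K_n$, with its rows normalized, is mixing in the sense of [18, Definition 3.2].

**Definition 3.1.** The filter is *mixing of order $n$* if there is a finite nondecreasing function $\Lambda$ such that, for every value of $X_0$ and of the noises,
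$$D_n\le\Lambda\big(\max(|W_0|,\dots,|W_n|,|V_1|,\dots,|V_n|)\big).$$
It is *mixing* if this holds for some $n$.

**Proposition 3.2.** *If the filter is mixing, there exist $C$ and $\rho<1$, independent of $\mu_0$, such that for all $n>k\ge0$*
$$\mathbb E[\tau(R_n\cdots R_{k+1})]\le C\rho^{\,n-k}.$$
*Moreover $\limsup_n\frac1n\log D_n<0$ a.s. This last statement remains true if the data are generated with any stationary ergodic sequence $(W_n,V_{n+1})$, whatever its law.*

**Proof of Proposition 3.2.** Let $n_0$ be the order. Call the time $j$ *good* if $W_j,\dots,W_{j+n_0}$ and $V_{j+1},\dots,V_{j+n_0}$ have norm at most $r$, where $r$ is chosen so that this has probability $\pi>0$. At a good time,
$$\tau(R_{j+n_0+1}\cdots R_{j+1})\le\tau_*=\tanh(\tfrac14\Lambda(r))<1 .$$
Times spaced by $n_0+1$ are good independently. By (1), the expectation is therefore at most $(1-\pi(1-\tau_*))^{\lfloor(n-k)/(n_0+1)\rfloor}$.

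In the stationary ergodic case, good times have frequency $\pi$. One can select among them times at least $n_0+1$ apart, with lower frequency at least $\pi/(n_0+1)$. Hence $\tanh(\frac14D_n)$, and so $D_n$, decays exponentially. □

## 4 Pseudo-mixing signals and stability in the Hilbert metric

We first consider a fixed pair of initial conditions and a general kernel $Q$. Let $\Omega(\Delta)$ be the smallest constant in $[1,\infty]$ such that
$$Q(x,\cdot)\le\Omega(\Delta)\,Q(x',\cdot)$$
whenever $|y-h(x)|\le\Delta$ and $|y-h(x')|\le\Delta$ for some $y\in F$. The function $\Omega$ is nondecreasing.

**Assumption A.** $M=\mathbb E[\Omega(|V_1|)]<\infty$.

This follows from Assumptions A1–A3 of [18]. In the notation of that paper, A1 and A2 give $\Omega(\Delta)\le\varepsilon^{-2}(D(\Delta))$ for large $\Delta$. By A3, $\Omega(\Delta)^2\,\mathbb P[|V_1|\ge\Delta]$ is then bounded, so that $\mathbb P[\Omega(|V_1|)>t]=O(t^{-2})$. Under A1–A3, Theorem 6.2 of [18] gives convergence in total variation with no exponential rate. Both the metric and the rate can be improved.

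**Theorem 4.1.** *Under Assumption A, if $c_1=d_H(Q\mu_0,Q\mu_0')<\infty$, then for all $n\ge1$*
$$\mathbb E\big[e^{d_H(\mu_n,\mu_n')}-1\big]\le(1-M^{-2})^{n-1}\,(e^{c_1}-1).$$

The proof is a minorization of the time-reversed transition, a device used by Chigansky and Liptser [5].

**Proof of Theorem 4.1.** Let $c_n=d_H(Q\mu_{n-1},Q\mu'_{n-1})$. It is a function of $Y_{1:n-1}$, and $d_H(\mu_n,\mu_n')\le c_n$. Set $\omega(x)=\Omega(|Y_n-h(x)|)$ and
$$M_n=\langle\mu_n,\omega\rangle=\mathbb E[\Omega(|V_n|)\mid Y_{1:n}],$$
so that $\mathbb E[M_n\mid Y_{1:n-1}]=M$. Integrating $Q(x,\cdot)\le\omega(x)\omega(x')Q(x',\cdot)$ against $\mu_n(dx)$ gives
$$Q(x',\cdot)\ge\frac{Q\mu_n}{M_n\,\omega(x')} .$$

Let $l\mu_n\le\mu_n'\le u\mu_n$ with $u/l\le e^{c_n}$. Integrate the last inequality against the nonnegative measures $\mu_n'-l\mu_n$ and $u\mu_n-\mu_n'$. This yields $l'Q\mu_n\le Q\mu_n'\le u'Q\mu_n$, where $l'\ge l$ and, by Jensen's inequality,
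$$u'-l'=(u-l)\Big(1-\frac{\langle\mu_n,1/\omega\rangle}{M_n}\Big)\le(u-l)(1-M_n^{-2}).$$
Hence $e^{c_{n+1}}-1\le(1-M_n^{-2})(e^{c_n}-1)$. Since $\mathbb E[M_n^{-2}\mid Y_{1:n-1}]\ge M^{-2}$, the result follows by induction. □

With lighter tails, for instance Gaussian ones, the filter is never mixing.

**Proposition 4.2.** *Let $f$ be continuous and onto. Let $q(w)=\ell(|w|)$, where $\ell$ is nonincreasing and $\ell(u+1)/\ell(u)\to0$ as $u\to\infty$. Then $D_n=\infty$ for all $n$, all $h$ and $g$, and all observations.*

**Proof of Proposition 4.2.** For $t>0$, let $S_t=\{\pm(t+1)\sqrt m\,e_i:\ 1\le i\le m\}$. For $|z|$ large, $\operatorname{dist}(z,S_t)\le|z|-t$.

Take $\mu_0$ and $\mu_0'$ finitely supported, whose images under $f$ are $\delta_0$ and the uniform law on $S_1$. Let $r_n$ be the ratio of the density of $K_n\mu_0'$ to that of $K_n\mu_0$. We show by induction that $r_n(z)\to\infty$ as $|z|\to\infty$, which proves the claim. For $n=0$ and $|z|$ large, $r_0(z)\ge\ell(|z|-1)/(2m\,\ell(|z|))\to\infty$.

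For $n\ge1$, $r_n(z)$ is the average of $r_{n-1}$ under the probability $B_z(dx)\propto\ell(|z-f(x)|)\,\mu_n(dx)$. Fix $R$, and let $R'=\max_{|x|\le R}|f(x)|$. The finitely many sets $\{x:|f(x)-e|<1\}$, $e\in S_{R'+2}$, are open and nonempty, so they have $\mu_n$-mass at least some $c>0$. For $|z|$ large, therefore,
$$B_z(\{|x|\le R\})\le\frac{\ell(|z|-R')}{c\,\ell(|z|-R'-1)}\longrightarrow0 .$$
Thus $r_{n-1}\to\infty$ implies $r_n\to\infty$. □

**Remark 4.3.** If $\ell$ is log-concave, $\ell(u+1)/\ell(u)$ either tends to zero or is bounded below. In the second case $Q$ is pseudo-mixing for every Lipschitz $f$. For radial log-concave noise and a surjective Lipschitz drift, pseudo-mixing is therefore necessary for the filter to be mixing.

## 5 Mixing of the optimal filter for nonlinear signals

**Assumption B1.** The density $q$ is even, bounded away from zero on compact sets, and $q(w+w')\ge c_0\,q(w)q(w')$ for some $c_0>0$ and all $w,w'$.

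This is a version of the condition in [18, Example 4.3]. It holds for Laplace, logistic, polynomial and stretched exponential densities. Decreasing $c_0$ if necessary, the function $\varphi=-\log(c_0q)$ is nonnegative, even, locally bounded and subadditive. We use it to measure distances.

**Assumption B2.** There exist $0\le a_-\le a_+$ and $C_0\ge0$ such that for all $x,x'$
$$a_-\varphi(x-x')-C_0\le\varphi(f(x)-f(x'))\le a_+\varphi(x-x')+C_0 .$$

**Assumption B3.** There exist $\kappa>0$ and a locally bounded function $L$ on $F$ such that, for all $x'\in E$, $v\in F$ and $y=h(x')+v$,
$$\int_E e^{\kappa\varphi(x-x')}g(y-h(x))\,dx\le L(v)\int_E g(y-h(x))\,dx<\infty .$$

Under B1 and B2 the signal is pseudo-mixing, and $\kappa$ plays the role of a signal-to-noise ratio. Define
$$\theta(t)=a_+t-\kappa\quad(t\ge0),\qquad\theta(t)=a_-t-\kappa\quad(t<0).$$

**Theorem 5.1.** *Assume B1–B3. If the $n$-th iterate of $\theta$ satisfies $\theta^n(1)\le-1$, then the filter is mixing of order $n$, and*
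$$D_n\le4nC_0+4\sum_{k=1}^{n-1}\varphi(W_k)+2\Big(1+\frac{1+a_+}\kappa\Big)\sum_{k=1}^n\log L(V_k).$$
*Such an $n$ exists whenever $\kappa>\max(a_+-1,\,1-a_-)$.*

**Proof of Theorem 5.1.** On $[-1,1]$ we have $\theta(t)-t\le\max(a_+-1,1-a_-)-\kappa$, which proves the last statement.

Since $D_n$ is nonincreasing and $L\ge1$, we may take $n$ minimal. As $\theta$ is nondecreasing, the iterates $\theta^j(1)$ are monotone in $j$, hence nonincreasing. Set $p_0=-1$, and $p_k=\theta^{n-k}(1)$ for $1\le k\le n$. Then $|p_k|\le1$, $p_n=1$ and $p_{k-1}\ge\theta(p_k)$.

For a path with $x_0=x$ and $x_{n+1}=z$, let $u_k=\varphi(x_k-X_k)$ and $u_k'=\varphi(f(x_k)-f(X_k))$. For $1\le k<n$,
$$x_{k+1}-f(x_k)=(x_{k+1}-X_{k+1})-(f(x_k)-f(X_k))+W_k .$$
Subadditivity and B2 give
$$\varphi(x_{k+1}-f(x_k))+\varphi(W_k)\ge|u_{k+1}-u'_k|\ge p_k(u_{k+1}-u_k')\ge p_ku_{k+1}-(\theta(p_k)+\kappa)u_k-C_0 .$$
At the two ends,
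$$\varphi(x_1-f(x))\ge\varphi(X_1-f(x))+p_0u_1,$$
$$\varphi(z-f(x_n))\ge\varphi(z-f(X_n))-(\theta(p_n)+\kappa)u_n-C_0 .$$

Set $\Phi(x,z)=\varphi(X_1-f(x))+\varphi(z-f(X_n))$ and $\Sigma=nC_0+\sum_{k=1}^{n-1}\varphi(W_k)$. When these inequalities are summed, the coefficient of $u_k$ is $p_{k-1}-\theta(p_k)-\kappa\ge-\kappa$. This gives the left half of
$$-\Sigma-\kappa\sum_{k=1}^nu_k\ \le\ \sum_{k=0}^n\varphi(x_{k+1}-f(x_k))-\Phi(x,z)\ \le\ \Sigma+(1+a_+)\sum_{k=1}^nu_k ,$$
and the right half follows directly from subadditivity and B2.

Let $\pi_k$ be the probability distribution with density proportional to $\Psi_k$. By B3, $\langle\pi_k,e^{\kappa u_k}\rangle\le L(V_k)$. By Jensen's inequality, $\langle\pi_k,e^{-(1+a_+)u_k}\rangle\ge L(V_k)^{-(1+a_+)/\kappa}$. Integrating against $\pi_1\otimes\cdots\otimes\pi_n$, we obtain, with $Z$ independent of $(x,z)$,
$$e^{-\Sigma}\prod_{k=1}^nL(V_k)^{-(1+a_+)/\kappa}\le\frac{K_n(x,z)}{Z\,e^{-\Phi(x,z)}}\le e^{\Sigma}\prod_{k=1}^nL(V_k).$$
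Since $e^{-\Phi}$ is a function of $x$ times a function of $z$, the result follows from (2). □

**Example 5.2.** Assume B1 and $h(x)=x$. By subadditivity, B3 holds as soon as $\mathbb E[q(V_1)^{-\kappa}]<\infty$. For a random walk $a_\pm=1$, so the filter is mixing of order $n$ if $\mathbb E[q(V_1)^{-2/n}]<\infty$.

If $q(w)\asymp(1+|w|)^{-r}$, then $a_\pm=1$ for *every* bi-Lipschitz $f$, however unstable. The filter is then mixing provided that $\mathbb E|V_1|^\eta<\infty$ for some $\eta>0$.

**Example 5.3 (Laplace model).** We take the model of [18, Example 5.8], with $h$ continuous. Thus $E=F=\mathbb R$,
$$q(w)=\frac1{2\sigma}e^{-|w|/\sigma},\qquad g(v)=\frac1{2s}e^{-|v|/s},$$
and for some $a,b>0$
$$|f(x)-f(x')|\le a|x-x'|,\qquad|x-x'|\le b\,|h(x)-h(x')| .$$
Here $\varphi(w)=|w|/\sigma$, $a_+=a$ and $a_-=0$. Set $\kappa_*=\sigma/(bs)$.

The function $h$ is a monotone bijection. Let $x^*=h^{-1}(y)$, and let $\nu$ be a probability distribution with density proportional to $g(y-h(x))\lambda(x)$, where $\log\lambda$ is $(t/\sigma)$-Lipschitz and $t<\kappa_*$. Moving a point further from $x^*$ by a distance $u$ multiplies this density by at most $e^{-(\kappa_*-t)u/\sigma}$. Integrating on each side of $x^*$,
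$$\nu(\{|x-x^*|>u\})\le e^{-(\kappa_*-t)u/\sigma}.\tag{4}$$
With $t=0$, and since $|x^*-x'|\le b|v|$ when $y=h(x')+v$, this gives B3 for every $\kappa<\kappa_*$. Hence the filter is mixing whenever
$$\kappa_*>\max(1,a-1).\tag{5}$$
For comparison, [18] obtains stability in total variation at a polynomial rate when $\kappa_*>8a$.

The next result, applied to linear drifts of slope $a$ and of slope close to $0$, shows that the constant in (5) cannot be lowered.

**Theorem 5.4.** *In the Laplace model, let $f(x)=ax$ and $h(x)=x/b$, and set*
$$\kappa_n=\frac{1+a^n}{1+a+\cdots+a^{n-1}},\qquad n\ge1,$$
*a sequence which decreases strictly to $|a-1|$.*

*(i) If $\kappa_*>\kappa_n$, the filter is mixing of order $n$. If $\kappa_*\le\kappa_n$, then $D_n=\infty$ for all observations. In particular, the filter is mixing if and only if $\kappa_*>|a-1|$.*

*(ii) If $\kappa_*\le a-1$, then for all $n\ge1$, all $x,x'$ and all observations,*
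$$d_H\big(\bar R_{n:1}(\delta_x),\bar R_{n:1}(\delta_{x'})\big)=2a|x-x'|/\sigma .$$

*(iii) If $\kappa_*\le1-a$, then for all $n\ge1$ and all observations, the total variation norm satisfies*
$$\sup_{x,x'}\|\bar R_{n:1}(\delta_x)-\bar R_{n:1}(\delta_{x'})\|=2 .$$

**Proof of Theorem 5.4.** By scaling, take $\sigma=1$. Then $\Psi_k(x)\asymp e^{-\kappa_*|x|}$, with constants depending on $Y_k$.

(ii) Let $r_k(z)=K_k(x,z)/K_k(x',z)$ and $\mu_k'=\bar R_{k:1}(\delta_{x'})$. We have $|\log r_0|\le a|x-x'|$ and $r_0(\pm\infty)=e^{\pm a(x-x')}$. It suffices to show that both properties pass from $r_{k-1}$ to $r_k$.

The value $r_k(z)$ is the average of $r_{k-1}$ with respect to the measure $e^{z-|z-a\xi|}\mu_k'(d\xi)$, so the bound is preserved. As $z\to+\infty$, this measure increases to $e^{a\xi}\mu_k'(d\xi)$, and its mass on $(-\infty,R]$ stays below $e^{aR}$. Since $\log K_{k-1}(x',\cdot)$ is $1$-Lipschitz, $\mu_k'$ has density at least $c\,e^{-(1+\kappa_*)|\xi|}$. Because $a\ge1+\kappa_*$, the total mass tends to infinity. Hence $r_k(+\infty)=r_{k-1}(+\infty)$. The same argument applies at $-\infty$.

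(iii) Let $\beta_k(\xi)=(R_n\cdots R_{k+1}\delta_\xi)(E)$ and $\beta_n=1$. These functions are bounded, and their logarithms are $a$-Lipschitz. The distribution $\bar R_{n:1}(\delta_x)$ is the law at time $n$ of a Markov chain started at $x$, whose $k$-th transition from $\xi$ is proportional to
$$e^{a\xi-|\xi'-a\xi|}\,\Psi_k(\xi')\,\beta_k(\xi')\,d\xi' .$$
As $\xi\to+\infty$, this measure increases to $e^{\xi'}\Psi_k(\xi')\beta_k(\xi')d\xi'$. The limit is finite on each $(-\infty,R]$, and has infinite mass because $1-\kappa_*-a\ge0$. So each transition tends to $+\infty$ in probability with its starting point, and the same holds for their composition. The symmetric statement holds at $-\infty$. Letting $x\to+\infty$ and $x'\to-\infty$ proves (iii).

(i) If $\kappa_*>\kappa_n$, apply Theorem 5.1 with $a_\pm=a$ and $\kappa=\kappa_n$, for which
$$\theta^n(1)=a^n-\kappa_n(1+\cdots+a^{n-1})=-1 .$$
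If $\kappa_*\le|a-1|$, then $D_n=\infty$ by (ii) or (iii), since $\|\mu-\mu'\|\le2(1-e^{-d_H(\mu,\mu')})$.

There remains the case $|a-1|<\kappa_*\le\kappa_n$. We may replace each $\Psi_k(x)$ by $e^{-\kappa_*|x|}$. Summing the inequalities $|x_{k+1}-ax_k|\ge\pm(a|x_k|-|x_{k+1}|)$, first with one sign and then with the other, and using $\kappa_*>|a-1|$, we get
$$K_n(x,0)\le Ce^{-a|x|},\qquad K_n(0,z)\le Ce^{-|z|}.$$
As $x,z\to+\infty$, $e^{ax+z}K_n(x,z)$ increases to a constant multiple of
$$\int_{\mathbb R^n}\exp\Big(x_1+ax_n-\kappa_*\sum_{k=1}^n|x_k|-\sum_{k=1}^{n-1}|x_{k+1}-ax_k|\Big)dx_1\cdots dx_n .$$
The set $\{x_1\ge0,\ |x_k-a^{k-1}x_1|\le1\text{ for }2\le k\le n\}$ has infinite volume. On it, the exponent is at least
$$(\kappa_n-\kappa_*)(1+\cdots+a^{n-1})\,x_1-C\ge-C .$$
The integral is therefore infinite, and $D_n=\infty$ by (3). □

## 6 Linear signals with partial observations

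We now allow the likelihood to be constant in some directions. Its level sets are then not compact, and neither B3 nor the truncation of [18] applies.

**Assumption C1.** $f(x)=Ax$ and $h(x)=Gx$ for arbitrary matrices $A$ and $G$, and $q\asymp e^{-\varphi}$ for a norm $\varphi$ on $E$. We denote by $P$ the unit ball of the dual norm.

**Assumption C2.** $g\asymp e^{-\psi}$, where one of the following holds.

- $\psi$ is a norm on $F$. We then denote by $U$ the unit ball of the dual norm.
- $\psi$ is finite, nonnegative and convex, and $\psi(v)/|v|\to\infty$, as for Gaussian noise. We then set $U=F$.

A *dual trajectory* of length $n$ is a sequence $p_n,\dots,p_0$ such that
$$p_{k-1}=A^{\top}p_k+G^{\top}u_k,\quad u_k\in U\quad(1\le k\le n),\qquad p_k\in P\quad(0\le k\le n).$$
This is Kalman's dual control system, with a state constraint set by the signal noise and a control constraint set by the observation noise. Let $\Gamma_n\subset E\times E$ be the compact convex set of the pairs $(A^\top p_0,p_n)$ obtained in this way.

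**Theorem 6.1.** *Assume C1 and C2.*

*(i) If $\Gamma_n$ is not the Cartesian product of its two projections, then $D_n=\infty$ for all observations.*

*(ii) If it is, then the filter is mixing of order $2n+1$.*

*Hence the filter is mixing if and only if $\Gamma_n$ is a product for some $n$.*

To prepare the proof, let
$$J(x,z)=\max\{\langle p_n,z\rangle-\langle A^\top p_0,x\rangle\},$$
the maximum being taken over dual trajectories of length $n$. A compact convex set is determined by its support function, so $\Gamma_n$ is a product if and only if
$$J(x,z)=J(x,0)+J(0,z)\qquad\text{for all }x,z.\tag{6}$$

Let $\chi(v)=\sup_{u\in U}\langle u,v\rangle$. It equals $\psi$ in the first case of C2. In the second case it is $0$ at the origin and $+\infty$ elsewhere. For a path with $x_0=x$ and $x_{n+1}=z$, set
$$S_n=\sum_{k=0}^n\varphi(x_{k+1}-Ax_k)+\sum_{k=1}^n\psi(V_k-Gx_k).$$

Suppose that all the noise variables involved have norm at most $r$. Until the end of the proof of Theorem 6.1, constants may depend on $n$, $r$ and the model, but not on $x$ or $z$. Translating each $x_k$ by $X_k$ gives
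$$K_n(X_0+x,X_{n+1}+z)\asymp\tilde K_n(x,z)=\int_{E^n}e^{-S_n}\,dx_1\cdots dx_n ,$$
so it is enough to study the diameter of $\tilde K_n$.

**Proposition 6.2.** *For all $x,z$,*
$$J(x,z)=\min_{x_1,\dots,x_n}\Big[\sum_{k=0}^n\varphi(x_{k+1}-Ax_k)+\sum_{k=1}^n\chi(Gx_k)\Big].\tag{7}$$
*Every path satisfies $S_n\ge J(x,z)-C$. If $(\bar x_k)$ is a minimizer in (7), and $|x_k-\bar x_k|\le1$ for $1\le k\le n$, then $S_n\le J(x,z)+C$.*

**Proof of Proposition 6.2.** The minimum is attained, since the bracket is lower semicontinuous and coercive. Write $\varphi(w)=\max_{p\in P}\langle p,w\rangle$, and use
$$\sum_{k=0}^n\langle p_k,x_{k+1}-Ax_k\rangle=\langle p_n,z\rangle-\langle A^\top p_0,x\rangle+\sum_{k=1}^n\langle p_{k-1}-A^\top p_k,x_k\rangle.\tag{8}$$
Since $P^{n+1}$ is compact and convex, the minimax theorem allows us to minimize first. The infimum over $x_k$ of $\langle p_{k-1}-A^\top p_k,x_k\rangle+\chi(Gx_k)$ is $0$ if $p_{k-1}-A^\top p_k$ belongs to the closed convex symmetric set $G^\top U$, and $-\infty$ otherwise. This proves (7).

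Since $P$ is bounded, the controls of any dual trajectory can be chosen in a fixed bounded subset of $U$. For $u$ in that subset, $\psi(v)\ge\langle u,v\rangle-C$ for all $v$. Hence $\psi(V_k-Gx_k)\ge-\langle G^\top u_k,x_k\rangle-C$. Adding these inequalities to (8) and maximizing over dual trajectories gives $S_n\ge J(x,z)-C$.

The last statement follows from $\psi(v+v')\le\psi(v)+\chi(v')$ and the local boundedness of $\psi$. □

**Proof of Theorem 6.1.** (i) For $0<\eta<1$, the integral $\int e^{-\eta S_n}$ is at most $(\int e^{-\eta\varphi})^n$. Proposition 6.2 therefore gives
$$c\,e^{-J(x,z)}\le\tilde K_n(x,z)\le C_\eta\,e^{-(1-\eta)J(x,z)} .$$
As $J$ is positively homogeneous, $-t^{-1}\log\tilde K_n(tx,tz)\to J(x,z)$ when $t\to\infty$. If $D_n<\infty$, apply (3) at $(tx,tz)$, divide by $t$ and let $t\to\infty$. This yields (6).

(ii) Consider a path $x_0=x,x_1,\dots,x_{2n+2}=z$. Write $S=S_{2n+1}$, and let $\xi=x_{n+1}$ be the midpoint. We show that under the probability $\Pi$ with density proportional to $e^{-S}$, the midpoint is tight, uniformly in $(x,z)$.

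A path from $0$ to $\xi$ satisfies $\xi=\sum_{k=0}^nA^{n-k}(x_{k+1}-Ax_k)$, so (7) gives $J(0,\xi)\ge c|\xi|$. Applying Proposition 6.2 to each half of the path, and then (6),
$$S\ge J(x,\xi)+J(\xi,z)-C\ge J(x,0)+J(0,z)+c|\xi|-C .$$
Joining two minimizers at $\xi=0$ shows that $\min S\le J(x,0)+J(0,z)+C$. Therefore
$$S-\min S\ge c|\xi|-C.\tag{9}$$

We next use a standard property of log-concave densities. As a function of $\mathbf x=(x_1,\dots,x_{2n+1})$, $S$ is convex and has a minimizer $\mathbf x^*$, so
$$S\big(\tfrac12(\mathbf x+\mathbf x^*)\big)-\min S\le\tfrac12\big(S(\mathbf x)-\min S\big).$$
A change of variables gives
$$\int e^{-(S-\min S)/2}\,d\mathbf x\le2^{m(2n+1)}\int e^{-(S-\min S)}\,d\mathbf x .$$
In other words, $e^{(S-\min S)/2}$ has mean at most $2^{m(2n+1)}$ under $\Pi$. By (9) and Markov's inequality, $\Pi(|\xi|\le R)\ge\frac12$ for some $R$ independent of $(x,z)$.

Hence $\tilde K_{2n+1}(x,z)\asymp\int_{|\xi|\le R}e^{-S}d\mathbf x$. On this set, replacing $\xi$ by $0$ changes $S$ by at most $C$. After this replacement, the integral is a function of $x$ times a function of $z$. We conclude by (2). □

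**Example 6.3 (tracking from position measurements).** Let the state consist of a position and a velocity, with
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad G=(1\ \ 0),\qquad\varphi(w)=\frac{|w^1|}{\sigma_1}+\frac{|w^2|}{\sigma_2},$$
and let the observation noise be Laplace or Gaussian. *The filter is mixing at every noise level*, although the velocity is never observed.

Indeed, one dual step is $(\alpha,\beta)\mapsto(\alpha+u,\beta+\alpha)$, with $|\alpha|\le1/\sigma_1$, $|\beta|\le1/\sigma_2$ and $|u|\le\gamma$ for some $\gamma>0$. In the Gaussian case, take $\gamma=2/\sigma_1$. Three facts follow.

- Any run of more than $2/(\gamma\sigma_2)$ steps contains a step which starts from a state with $|\alpha|\le\gamma$. Otherwise $\alpha$ would keep its sign, and $\beta$ would leave its interval.
- Such a state $(\alpha,\beta)$ can be sent to $(0,\beta+\alpha)\in P$ in one step, and can be reached from $(0,\beta)$ in one step.
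- For all large $j$, any $(0,\beta)\in P$ can be sent to any $(0,\beta')\in P$ in $j+1$ steps, by holding $\alpha=(\beta'-\beta)/j$ in between.

For large $n$, the beginning of any dual trajectory can thus be joined to the end of any other, with total length $n$. So $\Gamma_n$ is a product.

**Example 6.4 (observability is not enough).** Let
$$A=\tfrac12\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad G=(1\ \ 0),\qquad\varphi(w)=|w^1|+|w^2|,$$
with Gaussian observation noise. The signal is stable and the pair $(A,G)$ is observable. A dual step sends $\beta$ to $\frac12(\alpha+\beta)$ and chooses the new $\alpha$ freely in $[-1,1]$. From $p_n=(0,\beta)$, the second coordinate of $A^\top p_0$ ranges over an interval centred at $2^{-n-1}\beta$, which depends on $\beta$. So no $\Gamma_n$ is a product, and the filter is not mixing, however small the observation noise is.

## 7 Uniform particle approximation in the Hilbert metric

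We return to the nonlinear Laplace model of Example 5.3, and run the adapted particle filter of [18, Section 7] with no truncation. Starting from $\mu_0^N=\mu_0$, set
$$\nu_n^N=\bar R_{n:n}(\mu_{n-1}^N),\qquad\mu_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},$$
where, given the observations and the earlier particles, the $\xi_n^i$ are i.i.d. with law $\nu_n^N$. The distribution $\nu_n^N$ has a density, and we take it as the estimate of $\mu_n$. The local error is $\delta_k=d_H(Q\mu_k^N,Q\nu_k^N)$.

**Proposition 7.1.** *If $\kappa_*>1+2a$, there is a nonrandom constant $C$ such that for all $k,N\ge1$*
$$\mathbb E[\delta_k\mid Y_1,Y_2,\dots]\le C/\sqrt N .$$

This yields a bound on the relative error over all events simultaneously, including events far too rare to contain a particle.

**Theorem 7.2.** *If $\kappa_*>1+2a$, then*
$$\sup_{n\ge1}\mathbb E\Big[\sup_{B}\Big|\log\frac{\nu_n^N(B)}{\mu_n(B)}\Big|\Big]\le\sup_{n\ge1}\mathbb E[d_H(\nu_n^N,\mu_n)]\le\frac C{\sqrt N},$$
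*where $B$ ranges over the Borel sets of positive Lebesgue measure, and $C$ does not depend on $\mu_0$.*

For $a>1/6$, the condition is weaker than the condition $\kappa_*>8a$ under which [18] obtains uniform convergence for bounded test functions. We do not claim that $1+2a$ is optimal.

**Proof of Proposition 7.1.** Take $\sigma=1$, and condition on the observations and on $\mu_{k-1}^N$. Let $x^*=h^{-1}(Y_k)$ and $T_i=f(\xi_k^i)-f(x^*)$. The logarithm of the density of $Q\mu_{k-1}^N$ is $1$-Lipschitz, so (4) gives
$$\mathbb P[|T_1|>t]\le e^{-\beta t},\qquad\beta=(\kappa_*-1)/a>2 .$$

Let $e_z(t)=e^{|z|-|z-t|}$. At the point $f(x^*)+z$, the ratio of the densities of $Q\mu_k^N$ and $Q\nu_k^N$ is $\hat e_z/\bar e_z$, where
$$\hat e_z=\frac1N\sum_{i=1}^Ne_z(T_i),\qquad\bar e_z=\mathbb E[e_z(T_1)] .$$
We have $e^{-|t|}\le e_z(t)\le e^{|t|}$, and $|e_z'(t)|\le e^{|t|}$ almost everywhere.

Let $\Theta$ be the distribution function of $T_1$, and $\hat\Theta$ its empirical version. Integration by parts gives
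$$\sup_z|\hat e_z-\bar e_z|\le Z=\int_{\mathbb R}e^{|t|}\,|\hat\Theta(t)-\Theta(t)|\,dt .$$
The variance of $\hat\Theta(t)$ is at most $e^{-\beta|t|}/N$. By Minkowski's inequality,
$$\mathbb E[Z^2]^{1/2}\le\frac1{\sqrt N}\int_{\mathbb R}e^{(1-\beta/2)|t|}dt=\frac C{\sqrt N}.$$

Finally, $|\log(u/v)|\le|u-v|\,(1/u+1/v)$ for $u,v>0$. With Jensen's inequality, this gives
$$\delta_k\le2\sup_z\Big|\log\frac{\hat e_z}{\bar e_z}\Big|\le2Z\Big(\frac1N\sum_{i=1}^Ne^{|T_i|}+\mathbb E[e^{|T_1|}]\Big).$$
The last factor is bounded in $L^2$ by a constant depending only on $\beta$. The Cauchy–Schwarz inequality ends the proof. □

**Proof of Theorem 7.2.** We use the usual telescoping decomposition [12, 19]. We have $\nu_1^N=\mu_1$, and the Hilbert distance between $\nu_{k+1}^N$ and $\bar R_{k+1:k+1}(\nu_k^N)$ is $\delta_k$. By the triangle inequality and (1),
$$d_H(\nu_n^N,\mu_n)\le\sum_{k=1}^{n-1}\tau(R_n\cdots R_{k+2})\,\delta_k ,$$
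where the coefficient is $1$ for $k=n-1$. The coefficients depend only on the observations. Since $1+2a\ge\max(1,a-1)$, the filter is mixing by (5). Propositions 7.1 and 3.2 then bound the expectation of the sum by $CN^{-1/2}\sum_{j\ge0}\rho^j$. □
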